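# Tight Conditional Lower Bounds for Choosing the Targets in Sparse Least Squares Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

For affinely independent samples, Linear Discriminant Analysis (LDA) with $k$ classes reduces to $k-1$ regressions, and any orthonormal basis of the label space can serve as the targets. Once a 1-norm penalty is added, the basis matters. We determine the worst-case cost of choosing it, up to a constant factor in the exponent, in two regimes. Under the Exponential Time Hypothesis (ETH), reaching a sufficiently small inverse-polynomial relative error takes time $k^{\Theta(k^2)}$ on inputs of size polynomial in $k$. This holds even when each unpenalized regression has a unique solution, and it gives the same bound for 1-norm factor rotation. Under Gap-ETH, with $d$ unit-norm features, unit penalty and $k^2\le d\le 2^k$, reaching a sufficiently small constant relative error takes time $d^{\Theta(k)}$. In both regimes the matching algorithm is exhaustive search.

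## 1. Introduction

Least squares gives a cheap way to solve several generalized eigenvalue problems in machine learning, among them LDA, Canonical Correlation Analysis (CCA) and Orthonormalized Partial Least Squares (OPLS). Sun et al. (2009) proved that if the centered data matrix of $n$ samples has rank $n-1$, the eigenvectors are obtained by regressing on targets computed from the labels alone. They also noted that rotating the targets leaves all distances between projected points unchanged. They then proposed a sparse model, in which the same targets are fitted by the lasso.

The 1-norm is not rotation invariant, so in the sparse model the targets are no longer interchangeable. With $k$ classes, an arbitrary basis can lose a factor $\sqrt{k-1}$ in the 1-norm of the solution. Sparse optimal scoring therefore treats the targets as variables (Clemmensen et al., 2011; Afroz & Ames, 2026). The resulting problem is nonconvex. However, $k$ is usually small, and an algorithm with cost $2^{O(k)}$ would be useful in many applications. Exhaustive search over the orthogonal group has $k^2$ in the exponent.

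In this paper, we show under standard complexity assumptions that the quadratic exponent cannot be avoided. All of our hard instances have balanced classes and satisfy the rank condition above.

- **High accuracy.** Under ETH, there is a constant $C$ such that relative error $k^{-C}$ requires time $k^{\Omega(k^2)}$ on inputs of length at most $k^C$. These instances have exactly $n-1$ features and a small penalty.
- **Constant accuracy.** Under Gap-ETH, some constant relative error requires time $d^{\Omega(k)}$ for $d$ unit-norm features and unit penalty. Here $d$ may grow with $k$ at any regular rate between $k^2$ and $2^k$. At the upper end the bound is $2^{\Omega(k^2)}$.

Both bounds are attained, up to the constant in the exponent.

The reductions rest on one observation. Near the identity, an orthogonal matrix is $I+\eta A$ to first order, with $A$ skew-symmetric. The objective charges each column separately, so it can impose constraints within a column, while orthogonality forces columns $i$ and $j$ to agree on $|A_{ij}|$. A rotation can therefore carry order $k^2$ interacting variables. The main difficulty is that one convex function must impose a different set of constraints on each column.

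**Notations:** We write $n$, $d$ and $k$ for the numbers of samples, features and classes, and put $r=k-1$. The samples are the columns of $X\in\mathbb R^{d\times n}$. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_l$, and $\mathcal O_r$ is the set of orthogonal $r\times r$ matrices. The columns of $\Theta\in\mathcal O_r$ are $\theta_1,\dots,\theta_r$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries. Absolute values of vectors are taken entrywise, and $x_+=\max(x,0)$. Inputs are rational, and $L$ is their length in bits.

**Organization:** Section 2 defines the problem and reviews related work. Section 3 gives the lower bounds, Section 4 gives the matching algorithms, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Background and Related Work

This section recalls the least squares formulation, lists the problems that arise from its free rotation, and states our assumptions.

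### 2.1. The Target Selection Problem

Assume throughout that $X\mathbf 1=0$ and $\operatorname{rank}(X)=n-1$. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of the centered vectors that are constant on each class. LDA, and CCA with class indicators, solve
$$XQQ^TX^Tw=\lambda XX^Tw. \tag{1}$$
For balanced classes, OPLS gives the same problem up to a scalar. Since $\ker X$ is spanned by $\mathbf 1$, the only nonzero eigenvalue is $1$. The eigenvector matrices normalized by $W^TXX^TW=I_r$ are exactly the solutions of $X^TW=Q\Theta$ with $\Theta\in\mathcal O_r$.

For $\gamma>0$, define
$$F(\Theta)=\min_W\ \|X^TW-Q\Theta\|_F^2+\gamma\|W\|_1,\qquad \mathrm{OPT}=\min_{\Theta\in\mathcal O_r}F(\Theta). \tag{2}$$
The sparse formulation of Sun et al. (2009) evaluates $F$ at a single $\Theta$. We say that an algorithm solves *target selection with error $\varepsilon$* if it returns a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. A lower bound for this task also applies to finding a near-optimal pair $(W,\Theta)$.

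For $U\in\mathcal O_r$, replacing $(W,\Theta)$ by $(WU,\Theta U)$ preserves the squared loss. Bounding the 1-norm of each row of $WU$ gives
$$F(\Theta U)\le \min\{\sqrt r,\ 1+\sqrt r\,\|U-I\|_2\}\,F(\Theta). \tag{3}$$

### 2.2. Examples of Target Selection Problems

**Sparse Optimal Scoring.** Eq. (2) is optimal scoring with a lasso penalty. Clemmensen et al. (2011) add a ridge term and compute one direction at a time. Afroz and Ames (2026) optimize all directions jointly. With a quadratic penalty, the targets may be fixed in advance and the eigenvectors recovered from a small eigenproblem (Hastie et al., 1995; Sun et al., 2010). Merchante et al. (2012) extend this to the group lasso, and observe that the equivalence fails for the lasso with more than one direction.

**Sparse Uncorrelated LDA.** Zhang and Chu (2013) seek an exact solution of LDA with least 1-norm. Under the rank condition, this is
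$$\min\{\|W\|_1:\ X^TW=Q\Theta,\ \Theta\in\mathcal O_r\}. \tag{4}$$

**Factor Rotation.** If $d=n-1$, the equation $X^TV=Q$ has a unique solution, and Eq. (4) becomes
$$\min_{\Theta\in\mathcal O_r}\|V\Theta\|_1. \tag{5}$$
This is rotation with a linear component loss (Jennrich, 2004), and also 1-norm learning of an orthonormal dictionary. If $V$ is a normalized Hadamard matrix, then $\Theta=I$ costs $r^{3/2}$ and $\Theta=V^T$ costs $r$.

### 2.3. Lower Bounds and Complexity Assumptions

Quadratic optimization over orthogonal matrices is NP-hard in general (Lai et al., 2024). Tillmann (2015) proved hardness of dictionary learning for the number of nonzeros, and asked about the 1-norm. For a single direction, Knauer et al. (2015) showed that norm maximization over a polytope is W[1]-hard in the dimension. Bhattiprolu (2026) proved inapproximability of the largest ratio of the 2-norm to the 1-norm on a subspace. We know of no published lower bound for Eqs. (2), (4) or (5) with an exponent quadratic in $r$.

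A *formula* below is a CNF formula with $m$ clauses. Each clause has between one and three variables, and each variable occurs in between one and $D$ clauses, where $D$ is a constant. We use the following standard forms of two hypotheses.

- **ETH** (Impagliazzo et al., 2001). For some $D$ and $\delta>0$, satisfiability of formulas cannot be decided in time $O(2^{\delta m})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). For some $D$ and $\beta,\delta>0$, no algorithm with running time $O(2^{\delta m})$ distinguishes satisfiable formulas from *$\beta$-far* ones. A formula is $\beta$-far if every assignment violates at least $\beta m$ clauses.

We also use the quasilinear PCP theorem (Dinur, 2007), combined with the occurrence reduction of Papadimitriou and Yannakakis (1991). For some constants $D$ and $\beta>0$, it maps a 3SAT instance with $m_0$ clauses, in polynomial time, to a formula with at most $m_0(\log m_0)^{O(1)}$ clauses. The output is satisfiable if the input is, and is $\beta$-far otherwise.

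## 3. Target Selection versus Exhaustive Search

We first store a formula in the entries of an $r\times r$ matrix. We then show how a 1-norm penalty can test those entries, and state the lower bounds.

### 3.1. Storing a Formula in a Matrix

Let $r\ge3$ and $N=\lfloor r/3\rfloor$, and take a formula with $m\ge N$ clauses. An *incidence* is a pair consisting of a clause and one of its variables. We assign variables to the rows, and clauses to the columns, of an $N\times N$ array. Each incidence then lies in one cell. This kind of routing is familiar from Marx (2010). A *line* is a row or a column of the array. Put
$$t=\lfloor 15Dm/N\rfloor,\qquad b=\lfloor 16Dm/N^2\rfloor+3,\qquad q=2^b. \tag{6}$$

**Lemma 1.** *In polynomial time one can find an assignment with at most $t$ incidences in each line and at most $b$ in each cell.*

*Proof.* Spread the at most $3m$ variables evenly over the rows. Each row will then hold at most $4Dm/N$ incidences. Place the clauses one by one. Call a column full if it has more than $4m/N$ clauses, and a cell full if it has more than $16Dm/N^2$ incidences. Fewer than $N/4$ columns are full, and each row has fewer than $N/4$ full cells. A clause meets at most three rows, so it can go to a column that is not full and in which none of its cells is full. Each column ends with at most $5m/N$ clauses, and each cell with at most $b$ incidences. □

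A cell is *occupied* if it holds an incidence. A *label* of an occupied cell is an integer in $\{1,\dots,q\}$. It is read as $b$ bits that give a truth value to each incidence in the cell, with unused bits ignored. A labeling of a row is *valid* if all incidences of each variable in that row agree. A labeling of a column is *valid* if each clause in that column is satisfied by the values of its own incidences. Every line has a valid labeling. We use two facts.

- **(F1)** The formula is satisfiable if and only if some labeling of the array is valid in every line.
- **(F2)** If the formula is $\beta$-far, then a labeling with all rows valid and a labeling with all columns valid differ in at least $\beta m/b$ cells.

Both hold because valid rows define an assignment, and each clause violated by that assignment has an incidence on which the two labelings differ.

An invalid line contains at most three cells whose labels already exhibit the violation. We call such a set of labeled cells a *forbidden pattern*. The forbidden patterns can be listed in time polynomial in $r$ and $q$.

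Next we pass to a continuous problem. A *packing instance* $G$ gives, for each $i\le r$, a finite set $G_i$ of vectors $g\in[0,3]^r$ with $g_i=0$ and at most six nonzero entries. A symmetric matrix $Z\in[0,1]^{r\times r}$ with zero diagonal is *feasible* if its columns satisfy $g^Tz_i\le1$ for all $i$ and all $g\in G_i$. Define
$$\operatorname{val}(G)=\max_{Z\text{ feasible}}\ \sum_{i<j}Z_{ij}^2 .$$
For $1\le i\le N$, we name the indices $R_i=i$, $C_i=N+i$ and $P_i=2N+i$. The next proof represents labels by points on a conic and removes patterns by linear cuts, as in Cabello et al. (2011) and Knauer et al. (2015).

**Lemma 2.** *Let $\kappa=1/(18q^4)$. In time polynomial in $r$ and $q$, one can compute a packing instance $G$ and an integer $v$ such that $\operatorname{val}(G)=v$ if the formula is satisfiable, and $\operatorname{val}(G)\le v-\kappa$ otherwise.*

*Proof.* Give the plane the inner product $\langle p,p'\rangle=p_1p_1'+2p_2p_2'$, with norm $\|\cdot\|$. For $a=1,\dots,q$, put $x_a=a/(2q)$ and
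$$u_a=\frac{(1-2x_a^2,\ 2x_a)}{1+2x_a^2}.$$
These are unit vectors in $[0,1]^2$. For $a\ne a'$,
$$1-\langle u_a,u_{a'}\rangle=\frac{4(x_a-x_{a'})^2}{(1+2x_a^2)(1+2x_{a'}^2)}\ge\frac1{3q^2},$$
$$|(u_a)_1-(u_{a'})_1|=\frac{4|x_a^2-x_{a'}^2|}{(1+2x_a^2)(1+2x_{a'}^2)}\ge\frac4{3q^2}.$$

Let $\Pi$ be the set of nonnegative points that are entrywise at most some convex combination of the $u_a$. Within the nonnegative quadrant, this polygon is defined by at most $q+1$ inequalities $g^Tp\le1$ with $g\ge0$. Their coefficients are at most $3$, because $u_q=(1/3,2/3)$.

For each occupied cell $(i,j)$, require that
$$p_{ij}=(Z_{C_jR_i},\,Z_{P_jR_i})\in\Pi,\qquad p'_{ij}=(Z_{R_iC_j},\,Z_{P_iC_j})\in\Pi .$$
For each forbidden pattern that gives labels $a_1,\dots,a_h$ to cells $(i,j_1),\dots,(i,j_h)$ of a row, require that
$$\sum_{\nu=1}^h\langle p_{ij_\nu},u_{a_\nu}\rangle\le h-\frac1{3q^2}. \tag{7}$$
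Impose the corresponding constraints on the points $p'_{ij}$ for the columns of the array. Each constraint involves at most six entries of a single column of $Z$. Dividing by the right-hand sides gives a packing instance.

An occupied cell owns three entries above the diagonal. Their squares sum to $(\|p_{ij}\|^2+\|p'_{ij}\|^2)/2\le1$. All other entries are free in $[0,1]$. Hence $\operatorname{val}(G)\le v$, where $v$ is $\binom r2$ minus twice the number of occupied cells. A labeling valid in every line attains $v$: put both points of a cell with label $a$ at $u_a$.

Conversely, suppose that a feasible $Z$ has value greater than $v-\kappa$. Then each of its points $p$ has $\|p\|^2>1-1/(9q^4)$. Since $p\in\Pi$, some label $a$ satisfies $\langle p,u_a\rangle\ge\|p\|^2$. Give $p$ this label. By Eq. (7), the labels of the $p_{ij}$ are valid in every row, and those of the $p'_{ij}$ are valid in every column. Moreover,
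$$\|p-u_a\|^2\le1-\|p\|^2<\frac1{9q^4}.$$
The points $p_{ij}$ and $p'_{ij}$ share their first coordinate, so they receive the same label. By (F1), the formula is satisfiable. □

### 3.2. Properties of the 1-Norm Penalty

Let $\xi\in\{\pm1\}^r$ have unbiased, 8-wise independent entries. We take it to be uniform on an explicit sample space of size polynomial in $r$ (Alon et al., 1986).

**Lemma 3.** *Let $a\in\mathbb R^r$, let $j$ be an index, and let $T$ be a set of at most six indices other than $j$. Then*
$$\mathbb E|\xi^Ta|\ \ge\ |a_j|+\frac1{32}\Big(\sum_{l\in T}|a_l|-|a_j|\Big)_+ .$$
*If $\sum_{l\ne j}|a_l|\le|a_j|$, then $\mathbb E|\xi^Ta|=|a_j|$.*

*Proof.* We may assume $a_j\ge0$. Put $S=a_j+\xi_j\sum_{l\in T}\xi_la_l$. Conditionally on the signs indexed by $T\cup\{j\}$, every other sign has mean zero. Jensen's inequality gives
$$\mathbb E|\xi^Ta|\ge\mathbb E|S|=a_j+2\,\mathbb E(-S)_+ .$$
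With probability at least $2^{-6}$ we have $-S=\sum_{l\in T}|a_l|-a_j$, which proves the inequality. Under the last hypothesis, $|\xi^Ta|=\xi_j\,\xi^Ta$, and this has mean $a_j$. □

We call $j$ the *pivot* when applying Lemma 3. Fix a packing instance $G$ and a number $0<\zeta<1$, and put $\eta=\zeta^2$. For a vector $g\ge0$ with $g_i=0$, define
$$\psi_{i,g}(\theta)=\mathbb E\,\Big|\eta\,\xi_i\theta(i)+\sum_{l\ne i}\max(g_l,\zeta)\,\xi_l\theta(l)\Big|,$$
where $\theta(l)$ is the $l$th entry of $\theta$. Near $e_i$, this function detects a violation of $g^T|\theta|\le\eta$. Near any other $e_j$, it is a multiple of $|\theta(j)|$, so it does not disturb the constraints on column $j$.

Let $V$ be the matrix, with one row for each term and each sample point of $\xi$, for which
$$\|V\theta\|_1=\frac1{r-1}\sum_i\sum_{l\ne i}\psi_{i,e_l}(\theta)+\zeta\sum_i\sum_{g\in G_i}\psi_{i,g}(\theta). \tag{8}$$

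**Lemma 4.** *Let $M=r+\sum_i|G_i|$. There is an absolute integer constant $K_0$ such that, whenever $\zeta\le M^{-K_0}$, the matrix $V$ has rank $r$ and*
$$\Big|\min_{\Theta\in\mathcal O_r}\|V\Theta\|_1-\big(\|V\|_1-\eta^2\operatorname{val}(G)\big)\Big|\le M^{K_0}\zeta\eta^2 .$$

*Proof.* Write $O^*(x)$ for a quantity of absolute value at most $M^Cx$, where $C$ is an absolute constant that does not depend on $K_0$. We choose $K_0$ last, so $O^*(\zeta)$ may be assumed small.

*Basic estimates.* Put $c_j=\|Ve_j\|_1$. Then $c_j=1+O^*(\zeta)$ and $\sum_jc_j=\|V\|_1$. Applying Lemma 3 to $\psi_{i,e_l}$ with pivot $l$ gives
$$\|V\theta\|_1\ge\|\theta\|_1. \tag{9}$$
In particular, $V$ has rank $r$. Now use pivot $j$ in every term, taking $T=\operatorname{supp}g$ when $i=j$ and $T=\emptyset$ otherwise. For a unit vector $\theta$ this gives
$$\|V\theta\|_1\ge c_j|\theta(j)|+\frac1{32r}\sum_{l\ne j}(|\theta(l)|-\eta)_++\frac\zeta{32}\sum_{g\in G_j}(g^T|\theta|-\eta)_+ . \tag{10}$$
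Finally, suppose that all off-diagonal entries of $\Theta\in\mathcal O_r$ are $O^*(\eta)$. Its columns are unit vectors, so
$$\sum_jc_j|\Theta_{jj}|=\|V\|_1-\frac12\sum_{j}\sum_{l\ne j}\Theta_{lj}^2+O^*(\zeta\eta^2). \tag{11}$$

*Upper bound.* Let $Z$ be optimal for $G$, and let $A$ be skew-symmetric with $|A_{lj}|=Z_{lj}$. Put $\Theta=\exp((1-2r\zeta)\eta A)$. Then $\Theta_{jj}=1+O^*(\eta^2)$, and
$$|\Theta_{lj}|=(1-2r\zeta)\eta Z_{lj}+O^*(\eta^2)\qquad(l\ne j).$$

We check that the equality case of Lemma 3 applies, with pivot $j$, to every term $\psi_{i,g}(\theta_j)$ of Eq. (8). If $i\ne j$, the pivot has size at least $\zeta/2$ and the other entries sum to $O^*(\zeta^2)$. If $i=j$, the pivot is $\eta(1+O^*(\eta^2))$. In this case $g^Tz_j\le1$, also for $g=e_l$, so the other entries sum to at most
$$(1-2r\zeta)\eta(1+r\zeta)+O^*(\eta^2)\le\eta\big(1-r\zeta+O^*(\zeta^2)\big).$$
The pivot dominates in both cases. Hence $\|V\Theta\|_1=\sum_jc_j|\Theta_{jj}|$, and Eq. (11) gives the upper bound.

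*Lower bound.* Let $\Theta$ be a minimizer. Comparing it with the identity gives $\|V\Theta\|_1\le\|V\|_1=r+O^*(\zeta)$. Every column has 1-norm at least $1$, so by Eq. (9) every column has 1-norm $1+O^*(\zeta)$. Since $\|\theta\|_\infty\|\theta\|_1\ge1$ for a unit vector, each column has one entry of size $1+O^*(\zeta)$, and its other entries have total size $O^*(\zeta)$. By orthogonality, the large entries lie in different rows. We permute the columns to put them on the diagonal.

Let $\sigma=O^*(\zeta)$ be the sum of the absolute values of the off-diagonal entries. Summing Eq. (10) over the columns gives
$$\frac1{32r}\sum_j\sum_{l\ne j}(|\Theta_{lj}|-\eta)_++\frac\zeta{32}\sum_j\sum_{g\in G_j}(g^T|\theta_j|-\eta)_+\le\sum_jc_j(1-|\Theta_{jj}|)\le2\sigma^2. \tag{12}$$
Thus $\sigma-r^2\eta\le64r\sigma^2\le\sigma/2$, and so $\sigma\le2r^2\eta$. Substituting this into Eq. (12) gives a number $\rho\ge0$, with $\rho=O^*(\zeta)$, such that
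$$|\Theta_{lj}|\le(1+\rho)\eta\quad(l\ne j),\qquad g^T|\theta_j|\le(1+\rho)\eta\quad(g\in G_j).$$

The equation $\theta_l^T\theta_j=0$ gives $|\Theta_{lj}|=|\Theta_{jl}|+O^*(\eta^2)$. Therefore the matrix with zero diagonal and
$$Z_{lj}=\frac{\min(|\Theta_{lj}|,|\Theta_{jl}|)}{(1+\rho)\eta}\qquad(l\ne j)$$
is feasible, and $|\Theta_{lj}|=\eta(Z_{lj}+O^*(\zeta))$. Eqs. (10) and (11) now give the lower bound. □

For constant accuracy we use a different property. Call an instance *standardized* if every row of $X$ has unit Euclidean norm and $\gamma=1$.

**Lemma 5.** *For a standardized instance, let $\mathcal D(\Theta)$ be the sum over $j$ of the squared distance from $Q\theta_j$ to the nearest row of $X$ or $-X$. Then*
$$\frac{3r}4+\frac{\mathcal D(\Theta)}8\le F(\Theta)\le\frac{3r}4+\frac{\mathcal D(\Theta)}2 .$$

*Proof.* The columns can be treated separately. Let $z=Q\theta_j$ and $\mu=\|Xz\|_\infty\le1$. The squared distance in question is $2(1-\mu)$. A weight $\pm1/2$ on the best feature has cost $3/4+(1-\mu)$. For the other direction, put $\alpha=1-\mu/2$, so that $2\alpha\mu\le1$. For every $w$,
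$$\|X^Tw-z\|_2^2\ge(1-z^TX^Tw)^2\ge2\alpha(1-\mu\|w\|_1)-\alpha^2\ge1-\frac{\mu^2}4-\|w\|_1 .$$
The claim follows because $1-\mu^2/4\ge3/4+(1-\mu)/4$. □

### 3.3. The Lower Bounds

We take $k$ to be a perfect square, which allows $Q$ to be rational. The first theorem concerns high accuracy.

**Theorem 1.** *Assume ETH. There are constants $c,C>0$ such that the following hold for instances with balanced classes and $d=\operatorname{rank}(X)=n-1$, where $\gamma$ is part of the input.*

*(a) For every sufficiently large fixed square $k$, no algorithm that takes $\varepsilon$ as input solves target selection with error $\varepsilon$ in time $O((L/\varepsilon)^{ck^2})$. The implied constant may depend on $k$.*

*(b) No algorithm solves target selection with error $k^{-C}$ in time $O(k^{ck^2})$ on all such instances with $L\le k^C$.*

The second theorem concerns constant accuracy. Call an integer-valued function $f$ *regular* if it is nondecreasing, is computable in time polynomial in $k$, and satisfies
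$$2\log_2k\le f(k)\le k,\qquad f(2k)\le3f(k)$$
for all large $k$. Examples are $\lceil2\log_2k\rceil$, $\lceil\sqrt k\rceil$ and $k$.

**Theorem 2.** *Let $f$ be regular. Consider standardized instances with four samples per class, $\operatorname{rank}(X)=n-1$, at most $2^{f(k)}$ features, and entries of $O(\log k)$ bits.*

*(a) Under Gap-ETH, there are constants $c,\varepsilon_0>0$, independent of $f$, such that no algorithm solves target selection with error $\varepsilon_0$ on these instances in time $O(2^{ckf(k)})$.*

*(b) Under ETH, the same holds for the time bound $O(2^{kf(k)/\log^Ck})$, with suitable constants $C,\varepsilon_0>0$.*

Both reductions are deterministic. They therefore also apply to randomized algorithms under the randomized forms of the hypotheses.

**Remark 1.** *The reduction of Knauer et al. (2015) stores one discrete variable in each pair of coordinates, which gives an exponent linear in the dimension. Our reductions store one in each of order $r^2$ coordinate planes. Lemma 4 shows that the columnwise objective in Eq. (5) is expressive enough to test all of them.*

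The proof of Theorem 1 passes through Eq. (5), so it also establishes the following.

**Corollary 1.** *Under ETH, both bounds of Theorem 1 hold for sparse uncorrelated LDA in Eq. (4), and for factor rotation in Eq. (5) with $r=k-1$ factors.*

## 4. Matching Upper Bounds via Exhaustive Search

Algorithm 1 searches a grid of targets. Each candidate costs one singular value decomposition and $r$ lasso problems, all of which can be solved to high precision in polynomial time.

**Algorithm 1** Exhaustive Search over Targets

> **Input:** $X$, $Q$, $\gamma$, and a mesh $0<\mu\le1$.
> 1. List the matrices in $(\mu/\sqrt r)\mathbb Z^{r\times r}$ with Frobenius norm at most $3\sqrt r/2$.
> 2. Replace each by a nearest orthogonal matrix $\Theta$.
> 3. Return the smallest value of $F(\Theta)$.

When there are few features, it is better to search over $W$. For a given $W$, the best $\Theta$ solves an orthogonal Procrustes problem. The next theorem uses standard covering and sampling arguments, and serves to show that the lower bounds are tight.

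**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(a) On every instance, Algorithm 1 achieves error $\varepsilon$ with at most $(9r/\varepsilon)^{r^2}$ candidates.*

*(b) On standardized instances, $(27/\varepsilon)^{r^2}$ candidates suffice.*

*(c) On standardized instances, it also suffices to try $(2d+1)^{r\lceil2/\varepsilon\rceil}$ candidates for $W$.*

Part (a) matches both bounds in Theorem 1 up to a constant factor in the exponent, and part (c) matches Theorem 2(a) in the same sense. Part (c) also shows that, on standardized data at constant error, a bound of $2^{\Omega(k^2)}$ needs exponentially many features. By part (b), further features do not raise the exponent beyond order $k^2$.

## 5. Conclusions and Future Work

We have studied the rotation that the least squares formulation leaves free. With a ridge or group lasso penalty, it does not affect the objective. With the lasso, optimizing it to inverse-polynomial accuracy takes time $k^{\Theta(k^2)}$ under ETH. On standardized data with $k^2\le d\le2^k$, a small constant error takes time $d^{\Theta(k)}$ under Gap-ETH. These are worst-case bounds for approximation ratios close to one. They do not describe the behavior of alternating methods on typical data.

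Two questions remain open. The first is whether a large constant ratio also requires time $2^{\Omega(k^2)}$. The second concerns the selection of only $\ell<r$ directions. The search space then has dimension of order $r\ell$, and we do not know whether that exponent is necessary when $\ell$ is much smaller than $r$.

## Appendix

Both reductions use the following rational choice of $Q$. Let $k$ be a square, and let each class have $h^2$ samples. The Householder reflection of $\mathbb R^k$ that exchanges $e_1$ and $\mathbf 1/\sqrt k$ is rational. Take its last $r$ columns, repeat each row $h^2$ times, and divide by $h$. We also use that $N\ge k/4$ for large $k$.

### Proof of Theorem 1

*Proof.* Given a formula and a square $k$ with $N\le m$, construct $G$, $v$ and $\kappa$ by Lemma 2. Construct $V$ as in Eq. (8), with $\zeta=\kappa M^{-K_0}/8$. Put
$$T=\|V\|_1-\eta^2v+\kappa\eta^2/8,$$
so that $T\le2r$. By Lemma 4, the minimum in Eq. (5) is at most $T$ if the formula is satisfiable, and at least $T+3\kappa\eta^2/4$ otherwise.

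*The data.* Append as few zero rows to $V$ as possible so that it has $d=kh^2-1$ rows for an integer $h$. Put $n=kh^2$. Extend $V$ to a rational basis $[V,V']$ of $\mathbb R^d$, and extend $Q$ to a rational basis $[Q,Q']$ of the centered vectors in $\mathbb R^n$. Define
$$X^T=[Q,Q']\,[V,V']^{-1}.$$
Then $X$ is centered, has rank $d=n-1$, and satisfies $X^TV=Q$. Hence Eqs. (4) and (5) have the same value.

*The penalty.* Let $\Lambda=\operatorname{tr}((XX^T)^{-1})$, and put $\gamma=\kappa\eta^2/(dr\Lambda)$. At $W=V\Theta+E$, the objective in Eq. (2) is at least
$$\frac{\|E\|_F^2}{\Lambda}+\gamma\|V\Theta\|_1-\gamma\sqrt{dr}\,\|E\|_F\ \ge\ \gamma\|V\Theta\|_1-\frac{\gamma^2dr\Lambda}4 .$$
Together with the choice $E=0$, this gives
$$\|V\Theta\|_1-\kappa\eta^2/4\le F(\Theta)/\gamma\le\|V\Theta\|_1 .$$
Thus $\mathrm{OPT}/\gamma\le T$ for satisfiable formulas, and $\mathrm{OPT}/\gamma\ge T+\kappa\eta^2/2$ otherwise. For each of Eqs. (2), (4) and (5), error $\varepsilon=\kappa\eta^2/(5r)$ therefore decides satisfiability. The construction time, $L$ and $1/\varepsilon$ are all at most $(kq)^{K_1}$ for a constant $K_1$.

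*Part (a).* Fix $k$. By Eq. (6), $q\le8\cdot2^{256Dm/k^2}$. If $k$ is large enough, the construction takes time $O(2^{\delta m})$. An algorithm as in (a) would then run in time $O(2^{512cK_1Dm})$. For $c\le\delta/(512K_1D)$, this contradicts ETH.

*Part (b).* Given a large $m$, take the least square $k$ with $k^2\log_2k\ge m$. Then $N\le m$, $k^2\log_2k=O(m)$ and $q\le8k^{256D}$. Hence the construction time, $L$ and $1/\varepsilon$ are at most $k^C$ for a constant $C$. Since $k^{ck^2}=2^{O(cm)}$, a sufficiently small $c$ again contradicts ETH. □

### Proof of Theorem 2

*Proof.* Take a formula that is either satisfiable or $\beta$-far, with $m$ large. Put $b_0=16D+3$ and $K=240D(b_0+1)$. Let $k$ be the least square with $kf(k)\ge Km$. The preceding square is at least $k/2$, so regularity gives
$$Km\le kf(k)\le6Km. \tag{13}$$
Since $f(k)\to\infty$ and $f(k)\le k$, we have $N\le m\le N^2$. Hence $b\le b_0$ and $t\le60Df(k)/K$. Define the constant
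$$\tau=2^{-b_0}\sqrt{\beta/(120Db_0)},$$
fix a rational constant $0<\eta\le\tau/1000$, and put $s=\lceil\sqrt t\,\rceil$.

*The data.* For each index $l\le r$ we define a list $\mathcal Y_l\subset\mathbb R^r$. The list $\mathcal Y_{R_i}$ contains all vectors
$$\frac1{qs}\sum_j\pm a_j\,e_{C_j}.$$
Here $j$ runs over the occupied cells of row $i$, the signs are arbitrary, and $(a_j)$ is a valid labeling of that row. The list $\mathcal Y_{C_j}$ is defined in the same way from column $j$ and the vectors $e_{R_i}$. Every other list is $\{0\}$.

Each $y\in\mathcal Y_l$ is orthogonal to $e_l$ and has norm at most $1$. Put
$$u(l,y)=\frac{(1-\eta^2\|y\|_2^2)\,e_l+2\eta y}{1+\eta^2\|y\|_2^2}.$$
This is a rational unit vector, and
$$\|u(l,y)-e_l-2\eta y\|_2\le2\eta^2. \tag{14}$$

The rows of $X$ are the vectors $Qu(l,y)$, together with the three contrasts $\frac12(1,1,-1,-1)$, $\frac12(1,-1,1,-1)$ and $\frac12(1,-1,-1,1)$ within each class. All rows are centered unit vectors with entries of $O(\log k)$ bits. Since $u(l,y)+u(l,-y)$ is a nonzero multiple of $e_l$, the rank is $n-1$. Also,
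$$d\le5k(2q)^t\le5k\,2^{f(k)/4}\le2^{f(k)} .$$
The contrasts are orthogonal to every target. Thus $\mathcal D(\Theta)$ in Lemma 5 is the sum of the squared distances from the columns of $\Theta$ to the set of vectors $\pm u(l,y)$.

*Satisfiable formulas.* Let $(a_{ij})$ be valid in every line. Choose independent random signs $\sigma_{ij}$ for the occupied cells, and put
$$Y_{C_jR_i}=-Y_{R_iC_j}=\sigma_{ij}a_{ij}/(qs),$$
with all other entries zero. Then $Y$ is skew-symmetric, and its column $y_l$ lies in $\mathcal Y_l$. For $l\ne l'$, the summands of $\sum_pY_{pl}Y_{pl'}$ have mean zero and are uncorrelated. Therefore
$$\mathbb E\|Y^TY\|_F^2=\sum_l\|y_l\|_2^4+\sum_p\sum_{l\ne l'}Y_{pl}^2Y_{pl'}^2\le2r .$$

Fix signs with $\|Y^TY\|_F^2\le2r$, and put $\Theta=\exp(2\eta Y)$. The matrix $Y$ is normal with imaginary eigenvalues, and $|e^{ix}-1-ix|\le x^2/2$ for real $x$. Hence
$$\|\Theta-I-2\eta Y\|_F\le2\eta^2\sqrt{2r}.$$
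By Eq. (14), $\mathcal D(\Theta)\le25\eta^4r$. Lemma 5 gives
$$\mathrm{OPT}\le(3/4+13\eta^4)\,r. \tag{15}$$

*Far formulas.* Take any $\Theta\in\mathcal O_r$. After changing the signs of its columns, assume that each has a nearest point of the form $u(l,y)$. Call a column good if its distance to that point is at most $1/4$. A good column is at distance less than $1/\sqrt2$ from the corresponding $e_l$, so distinct good columns have distinct indices $l$.

Match the remaining columns to the unused indices $l$, and give each an arbitrary $y\in\mathcal Y_l$. Unit vectors are at distance at most $2$, so this increases each distance by a factor of at most $8$. After permuting the columns of $\Theta$, we obtain a matrix $Y$ with columns $y_l\in\mathcal Y_l$ such that
$$\Theta=I+2\eta Y+E,\qquad\|E\|_F\le8\sqrt{\mathcal D(\Theta)}+2\eta^2\sqrt r. \tag{16}$$

The columns of $Y$ specify a labeling with valid rows and a labeling with valid columns. By (F2), they differ in at least $\beta m/b$ cells. Labels are positive integers, so each such cell gives two entries of $Y+Y^T$ of size at least $1/(qs)$, whatever the signs. Using $s^2\le4t\le60Dm/N$ and $N\ge r/4$, we get
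$$\|Y+Y^T\|_F^2\ge\frac{2\beta m}{bq^2s^2}\ge\tau^2r. \tag{17}$$

We now bound the same quantity from above. Put $B=(\Theta-I)^T(\Theta-I)$ and $H=E+E^T$. Orthogonality gives
$$B=-2\eta(Y+Y^T)-H .$$
Let $J$ be diagonal, with entry $-1$ at the indices $C_j$ and $1$ elsewhere. Then $JYJ=-Y$, so $B+JBJ=-H-JHJ$. Both $B$ and $JBJ$ are positive semidefinite, which implies
$$\|B\|_F\le\|B+JBJ\|_F\le2\|H\|_F .$$
It follows that $2\eta\|Y+Y^T\|_F\le3\|H\|_F\le6\|E\|_F$. With Eqs. (16) and (17), this gives
$$2\eta\tau\sqrt r\le48\sqrt{\mathcal D(\Theta)}+12\eta^2\sqrt r .$$
Since $\tau\ge1000\eta$, we conclude that $\mathcal D(\Theta)\ge1600\eta^4r$. By Lemma 5,
$$\mathrm{OPT}\ge(3/4+200\eta^4)\,r. \tag{18}$$

*Running time.* By Eqs. (15) and (18), error $\varepsilon_0=\eta^4$ distinguishes the two cases. Since $f(k)^2\le kf(k)\le6Km$, the construction takes time $2^{O(\sqrt m)}$. By Eq. (13), $2^{ckf(k)}\le2^{6cKm}$, so the choice $c=\delta/(6K)$ proves (a).

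For (b), first apply the quasilinear PCP theorem to an instance with $m_0$ clauses, so that $m\le m_0(\log m_0)^{O(1)}$. Since $k\ge\sqrt m$, we have
$$\frac{kf(k)}{\log^Ck}=O\Big(\frac m{\log^Cm}\Big)=o(m_0)$$
for a sufficiently large constant $C$. An algorithm as in (b) would therefore contradict ETH. □

### Proof of Theorem 3

*Proof.* The grid cubes around the listed points have disjoint interiors and lie in the Frobenius ball of radius $2\sqrt r$. The unit ball in dimension $r^2$ has volume at most $(2\pi e/r^2)^{r^2/2}$, so there are at most $(9/\mu)^{r^2}$ candidates. An optimal $\Theta^*$ is within $\mu\sqrt r/2$ of a listed point. Hence some candidate satisfies $\|\Theta-\Theta^*\|_F\le\mu\sqrt r$. Taking $\mu=\varepsilon/r$ and applying Eq. (3) proves (a).

For a standardized instance, Lemma 5 gives $\mathrm{OPT}\ge3r/4$. The function $\sqrt F$ is 1-Lipschitz in the Frobenius norm, being a minimum of such functions. Thus $F(\Theta)\le(1+2\mu/\sqrt3)^2\,\mathrm{OPT}$, and $\mu=\varepsilon/3$ proves (b).

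For (c), we use Maurey's sampling argument (Pisier, 1981). Each column $w$ of an optimal $W$ has $\|w\|_1\le1$, since the zero column costs $1$. Let $p=\lceil2/\varepsilon\rceil$. Replace $w$ by the average of $p$ independent vectors, each equal to $\operatorname{sgn}(w_i)e_i$ with probability $|w_i|$ and to zero otherwise.

The expected penalty is unchanged, and the expected squared loss grows by at most $1/p$ per column. Some outcome therefore costs at most $\mathrm{OPT}+r/p\le(1+\varepsilon)\mathrm{OPT}$. There are at most $(2d+1)^{pr}$ matrices whose columns are averages of $p$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, and we try them all. □
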